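# From Training Segments to Type I Error Guarantees: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching detector sends an observation backward through a learned flow and compares its squared norm with a chi-squared threshold. A recent paper bounds the error in the level of this test by the conditional flow matching loss. Its proof passes through an ideal flow, and relies on the theorem that this flow has the same marginals as the training interpolation. We prove the same bound, with the same constants, without the ideal flow or that theorem. We compare the learned trajectory directly with the straight training segment, whose starting point is already Gaussian. For independent training pairs, one Grönwall estimate and Markov's inequality then give a stronger conclusion. One more elementary step covers every coupling.

## 1 Introduction

This note concerns the false alarms of a detector built from a learned flow. If the flow is trained to connect a Gaussian to a reference distribution $P_{\mathcal H_0}$, how far can the false alarm probability be from its nominal chi-squared value?

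The main result of Anonymous (2027), hereafter the *source paper*, answers this question. It is their Proposition 2, with the error $\varepsilon$ supplied by their Lemma 1. In the notation of Sections 2 and 3, it states that for $d>2$, $\eta\in(0,1)$ and $\lambda>\varepsilon^2$,

$$
|\alpha_\theta(\lambda)-\alpha(\lambda)|\le \rho:=\eta+M_d\big(2\varepsilon\sqrt\lambda+\varepsilon^2\big),
\qquad \varepsilon:=K\sqrt{\mathcal L_{\rm CFM}(\theta)/\eta}. \tag{1}
$$

Here $\alpha_\theta$ and $\alpha$ are the realized and nominal levels, $K$ is the Grönwall factor of the learned field, and $M_d$ is the maximum of the $\chi^2_d$ density.

The original proof shows that the transported observation is close to its image under an ideal transport. In the last step, however, only the Gaussian law of that image matters. Any nearby standard Gaussian vector would do, and the training pair already contains one. Moreover, the training loss measures exactly how far the segment joining the pair is from solving the learned ODE. Comparing with this segment removes most of the steps.

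| Ingredient | Source paper | This note |
|---|---|---|
| Marginal velocity field, its regularity and its flow | used | not used |
| Marginal preservation (continuity equation and uniqueness of its solution) | used | not used |
| Comparison of the marginal and conditional losses | used | not used |
| Threshold shifts and a bound on the $\chi^2_d$ density | used | only for dependent pairs |
| Grönwall, Cauchy–Schwarz and Markov inequalities | used | used |

**Related works.** The training objective comes from Lipman et al. (2023), Liu et al. (2023) and Albergo & Vanden-Eijnden (2023). The standard error analysis compares the learned and ideal flows, as in Albergo & Vanden-Eijnden (2023, Proposition 3), Benton et al. (2024, Theorem 1) and Gaur et al. (2026). It needs marginal preservation to identify the error along ideal trajectories with a loss. The source paper invokes this fact to obtain its equation 26. Huang et al. (2026) relax the need for a deterministic ideal flow, but still work with characteristics of the continuity equation.

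The closest argument we know is in Fukumizu et al. (2026, Appendix D.6). It compares learned trajectories with the segments of an *optimal* coupling, where the segments are themselves the ideal trajectories. Our observation is that (1) can be proved from the segments of any coupling, even when they cross and come from no flow.

The tools are classical. The estimate for an approximate solution of an ODE is Grönwall's (Gronwall, 1919; Hairer et al., 1993, Section I.10). The threshold shift used for dependent pairs is the usual Lévy-distance argument, which also appears in the source paper. Lemma 1 below is elementary enough that it may have been noticed elsewhere.

This note makes three contributions:

- A short, self-contained proof of (1) for every coupling, which does not assume that an ideal transport exists.
- A still shorter proof for independent pairs, the setting of the source paper, which replaces $\rho$ by $\eta$.
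- A proof that $\rho>3/2$ for independent pairs, so that (1) as written can be informative only for dependent pairs.

## 2 Flow Matching Along Segments

Let $(\mathbf x_0,\mathbf x_1)$ be a random pair with $\mathbf x_0\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $\mathbf x_1\sim P_{\mathcal H_0}$. Its joint law, or *coupling*, is arbitrary unless specified. The *training segment* is $\mathbf x_t=(1-t)\mathbf x_0+t\mathbf x_1$.

Fix a jointly measurable learned field $\mathbf v_t=\mathbf v_\theta(\cdot,t)$ that is $L_t$-Lipschitz in space. Set

$$
\mathcal L_{\rm CFM}(\theta)=\mathbb E\int_0^1\|\mathbf v_t(\mathbf x_t)-(\mathbf x_1-\mathbf x_0)\|^2\,dt,
\qquad K=\exp\Big(\int_0^1L_t\,dt\Big). \tag{2}
$$

We take both quantities to be finite, since otherwise (1) asserts nothing. The ODE $\dot{\mathbf y}_t=\mathbf v_t(\mathbf y_t)$ then has a unique absolutely continuous solution through each point. The learned inverse transport is the map $T_\theta^{-1}:\mathbf y_1\mapsto\mathbf y_0$.

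## 3 The Test and Its Two Levels

The detector flags an observation $\mathbf x$ when $S_\theta(\mathbf x):=\|T_\theta^{-1}(\mathbf x)\|^2$ exceeds $\lambda$. Write $\mathbf z:=T_\theta^{-1}(\mathbf x_1)$. The realized and nominal levels are

$$
\alpha_\theta(\lambda)=\mathbb P(\|\mathbf z\|^2>\lambda),
\qquad
\alpha(\lambda)=1-F_{\chi^2_d}(\lambda)=\mathbb P(\|\mathbf x_0\|^2>\lambda). \tag{3}
$$

The source paper writes the nominal level as $\mathbb P(S(\mathbf x_1)>\lambda)$, where $S=\|T^{-1}(\cdot)\|^2$ and $T^{-1}$ sends $P_{\mathcal H_0}$ to $\mathcal N(\mathbf 0,\mathbf I_d)$. This is the same number. For $d>2$ the function $\alpha$ is $M_d$-Lipschitz, and $M_d$ is the constant that the source paper calls $L_d$.

## 4 From Training Segments to Level Guarantees

The loss controls how well the backward flow recovers the noise with which an observation was paired.

**Lemma 1.** *For every coupling,*

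$$
\mathbb E\|\mathbf z-\mathbf x_0\|^2\le K^2\mathcal L_{\rm CFM}(\theta). \tag{4}
$$

The proof is in Appendix A.1.

### 4.1 The Level of the Learned Test

**Theorem 1.** *Let $\eta\in(0,1)$, $\varepsilon=K\sqrt{\mathcal L_{\rm CFM}(\theta)/\eta}$ and $\lambda>\varepsilon^2$.*

*(a) If $\mathbf x_0$ and $\mathbf x_1$ are independent, then in every dimension*

$$
|\alpha_\theta(\lambda)-\alpha(\lambda)|\le\alpha_\theta(\lambda)+\alpha(\lambda)\le\frac{K^2\mathcal L_{\rm CFM}(\theta)}{\lambda}<\eta .
$$

*(b) For every coupling and every $d>2$,*

$$
|\alpha_\theta(\lambda)-\alpha(\lambda)|\le\eta+M_d\big(2\varepsilon\sqrt\lambda+\varepsilon^2\big).
$$

The proof is in Appendix A.2, and neither part uses the other. Part (a) implies (1) for the independent coupling used in the source paper (see its Appendix B.2). Part (b) is (1) itself, and also covers dependent pairs, which that paper discusses in its Remark 1.

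**Example 1: Gaussian reference.** Let $\mathbf x_1=\boldsymbol\mu+\mathbf A\mathbf x_0$ with $\mathbf A$ symmetric positive definite. For a constant vector $\mathbf c$, take

$$
\mathbf v_t(\mathbf x)=\boldsymbol\mu+(\mathbf A-\mathbf I)\big((1-t)\mathbf I+t\mathbf A\big)^{-1}(\mathbf x-t\boldsymbol\mu)+\mathbf c .
$$

The loss is $\|\mathbf c\|^2$, and $K$ does not depend on $\mathbf c$. With $\eta=\|\mathbf c\|^{2/3}$ and $\lambda>0$ fixed, the bound in (b) tends to zero with $\mathbf c$.

**Example 2: Quantized reference.** Let $\mathbf x_1$ be $\mathbf x_0$ rounded to the grid $h\mathbb Z^d$, and take $\mathbf v=\mathbf 0$. Then $K=1$ and the loss is at most $dh^2/4$. With $\eta=h^{2/3}$, the bound in (b) tends to zero with $h$. The reference is discrete, so no ideal transport to a Gaussian exists and the original proof does not apply.

### 4.2 Two Complements

Theorem 1 uses neither of the following results. The first measures the size of the original bound.

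**Proposition 1.** *For independent pairs, $K^2\mathcal L_{\rm CFM}(\theta)\ge d+\mathbb E S_\theta(\mathbf x_1)$. Consequently $\rho>3/2$ for all parameters allowed in (1).*

The proof is in Appendix A.3. The source paper notes in its Remark 1 that the loss has a positive floor. Helbling et al. (2026, Proposition B.4) show that the floor grows at least linearly in $d$ in a spiked Gaussian model. Proposition 1 holds for every reference distribution.

The source paper also bounds the distance between the learned and ideal maps, as a step toward (1). That estimate can likewise be proved along the segments, without marginal preservation.

**Proposition 2.** *Suppose that $\mathbb E\|\mathbf x_1\|^2<\infty$. Suppose also that $\mathbf v_t$ and the marginal field $\mathbf u_t(\mathbf x)=\mathbb E[\mathbf x_1-\mathbf x_0\mid\mathbf x_t=\mathbf x]$ are Lipschitz in space, uniformly in $t$. Let $T$ be the time-one flow of $\mathbf u$, and let $\mathcal L_{\rm FM}(\theta)=\mathbb E\int_0^1\|\mathbf v_t(\mathbf x_t)-\mathbf u_t(\mathbf x_t)\|^2dt$. Then*

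$$
\mathbb E\|T_\theta^{-1}(\mathbf x_1)-T^{-1}(\mathbf x_1)\|^2\le K^2\mathcal L_{\rm FM}(\theta)\le K^2\mathcal L_{\rm CFM}(\theta). \tag{5}
$$

These hypotheses hold under the standing assumptions of the source paper, where $P_{\mathcal H_0}$ is a Lipschitz image of a Gaussian. The inequality itself is implicit in that paper's Appendix A.1. Appendix B below proves it and deduces their Lemma 1 and Proposition 1.

## 5 Conclusion and Limitations

The type I error guarantee follows from comparing the learned trajectory with the segment on which it was trained. No property of the marginal field is needed.

Like the original statement, Theorem 1 concerns the population loss and exact ODE integration. It describes the test under the law of $\mathbf x_1$, so after reflow it applies to $P_{\mathcal H_0}$ only if the generated endpoints have that law. For independent pairs, Proposition 1 shows that $\varepsilon$ cannot be small. A bound that vanishes for a perfect model then requires the excess loss $\mathcal L_{\rm FM}$, as in Remark 1 below. Our claim of greater simplicity concerns the level guarantee (1), whose entire proof is Appendices A.1 and A.2.

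## References

Michael S. Albergo and Eric Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In *ICLR*, 2023.

Anonymous. From flow matching to type I error guarantees in anomaly detection. Under review at *ICLR*, 2027.

Joe Benton, George Deligiannidis, and Arnaud Doucet. Error bounds for flow matching methods. *Transactions on Machine Learning Research*, 2024.

Nicholas M. Boffi, Michael S. Albergo, and Eric Vanden-Eijnden. Flow map matching with stochastic interpolants: A mathematical framework for consistency models. arXiv:2406.07507, 2024.

Kenji Fukumizu, Wei Huang, Han Bao, Shuntuo Xu, and Nisha Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.

Mudit Gaur, Prashant Trivedi, Shuchin Aeron, Amrit Singh Bedi, George K. Atia, and Vaneet Aggarwal. Generative modeling with continuous flows: Sample complexity of flow matching. arXiv:2611.01559, 2026.

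T. H. Gronwall. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Annals of Mathematics*, 20(4):292–296, 1919.

Ernst Hairer, Syvert P. Nørsett, and Gerhard Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Springer, second edition, 1993.

Alec Helbling, Sebastian Gutierrez Hernandez, Benjamin Hoover, Duen Horng Chau, and Parikshit Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.

Ding Huang, Ting Li, and Jian Huang. Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058, 2026.

Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matt Le. Flow matching for generative modeling. In *ICLR*, 2023.

Xingchao Liu, Chengyue Gong, and Qiang Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In *ICLR*, 2023.

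## A Proofs of the Level Bounds

### A.1 Bound on the Recovered Noise

*Proof of Lemma 1.* Fix the pair. Let $\mathbf y_t$ be the learned trajectory with $\mathbf y_1=\mathbf x_1$, so that $\mathbf y_0=\mathbf z$. Put

$$
g_t=\|\mathbf y_t-\mathbf x_t\|,\qquad r_t=\|\mathbf v_t(\mathbf x_t)-(\mathbf x_1-\mathbf x_0)\|,\qquad k_t=e^{\int_0^tL_s\,ds}\le K .
$$

The function $g$ is absolutely continuous, $g_1=0$, and almost everywhere

$$
-\dot g_t\le\|\mathbf v_t(\mathbf y_t)-(\mathbf x_1-\mathbf x_0)\|\le L_tg_t+r_t .
$$

Hence $-\frac{d}{dt}(k_tg_t)\le Kr_t$, and integration gives $\|\mathbf z-\mathbf x_0\|=g_0\le K\int_0^1r_t\,dt$. By Cauchy–Schwarz,

$$
\mathbb E\|\mathbf z-\mathbf x_0\|^2\le K^2\,\mathbb E\int_0^1r_t^2\,dt=K^2\mathcal L_{\rm CFM}(\theta).\qquad\square
$$

### A.2 Bound on the Level

*Proof of Theorem 1(a).* By Lemma 1, $\mathbf z$ is square integrable. It is a function of $\mathbf x_1$, hence independent of the centered vector $\mathbf x_0$, so $\mathbb E\langle\mathbf z,\mathbf x_0\rangle=0$. Markov's inequality and Lemma 1 give

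$$
\alpha_\theta(\lambda)+\alpha(\lambda)
\le\frac{\mathbb E\|\mathbf z\|^2+\mathbb E\|\mathbf x_0\|^2}{\lambda}
=\frac{\mathbb E\|\mathbf z-\mathbf x_0\|^2}{\lambda}
\le\frac{K^2\mathcal L_{\rm CFM}(\theta)}{\lambda}
=\frac{\eta\varepsilon^2}{\lambda}<\eta.\qquad\square
$$

*Proof of Theorem 1(b).* Lemma 1 and Markov's inequality give $\mathbb P(\|\mathbf z-\mathbf x_0\|>\varepsilon)\le\eta$. (If $\varepsilon=0$, then $\mathbf z=\mathbf x_0$ almost surely.) Outside this event, $\|\mathbf z\|$ and $\|\mathbf x_0\|$ differ by at most $\varepsilon$. Since $\sqrt\lambda>\varepsilon$,

$$
\alpha\big((\sqrt\lambda+\varepsilon)^2\big)-\eta\le\alpha_\theta(\lambda)\le\alpha\big((\sqrt\lambda-\varepsilon)^2\big)+\eta .
$$

Both shifted thresholds lie within $2\varepsilon\sqrt\lambda+\varepsilon^2$ of $\lambda$, and $\alpha$ is $M_d$-Lipschitz. $\square$

**Remark 1.** The proof of (b) works for any $\varepsilon$ and any standard Gaussian vector that lies within $\varepsilon$ of $\mathbf z$ with probability at least $1-\eta$. When an ideal transport exists, this vector can be $T^{-1}(\mathbf x_1)$. The bound therefore also holds with a directly known transport error or, by (5), with $\varepsilon=K\sqrt{\mathcal L_{\rm FM}(\theta)/\eta}$.

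### A.3 Size of the Bound for Independent Pairs

*Proof of Proposition 1.* As in part (a), $d+\mathbb ES_\theta(\mathbf x_1)=\mathbb E\|\mathbf z-\mathbf x_0\|^2\le K^2\mathcal L_{\rm CFM}(\theta)$. Thus $\lambda>\varepsilon^2>d$, which gives $\rho>3M_dd$. Since $\alpha(s)\ge1-M_ds$,

$$
d=\int_0^\infty\alpha(s)\,ds\ge\int_0^{1/M_d}(1-M_ds)\,ds=\frac1{2M_d}.
$$

Therefore $\rho>3/2$. $\square$

## B Comparison with the Ideal Transport

The argument differentiates a flow map along the segment and then conditions on $\mathbf x_t$. Both operations appear in the Eulerian analysis of flow maps by Boffi et al. (2024). Identity (7) below is the differential form of the Alekseev–Gröbner formula, which Benton et al. (2024) apply along ideal trajectories.

**Pulling back a path.** Let $\mathbf w$ be a field satisfying the conditions of Section 2, with its own constants $k_t$ and $K$. Let $\Phi^{\mathbf w}_t$ be its flow from time $t$ back to time $0$. The differential inequality of Appendix A.1, applied to two trajectories, shows that $\Phi^{\mathbf w}_t$ is $k_t$-Lipschitz.

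Now let $\gamma$ be an absolutely continuous path, and let $\mathbf y$ be the trajectory with $\mathbf y_t=\gamma_t$. For $s\le t$ we have $\Phi_t^{\mathbf w}(\gamma_t)=\Phi_s^{\mathbf w}(\mathbf y_s)$. Integrating the same inequality over $[s,t]$ gives

$$
\|\Phi^{\mathbf w}_t(\gamma_t)-\Phi^{\mathbf w}_s(\gamma_s)\|\le k_s\|\mathbf y_s-\gamma_s\|\le K\int_s^t\|\dot\gamma_\tau-\mathbf w_\tau(\gamma_\tau)\|\,d\tau. \tag{6}
$$

In particular, $s\mapsto\Phi_s^{\mathbf w}(\mathbf x_s)$ is absolutely continuous. If $\mathbf w$ is $C^1$ in space, so is $\Phi_s^{\mathbf w}$, and for almost every $s$,

$$
\frac d{ds}\Phi_s^{\mathbf w}(\mathbf x_s)=D\Phi_s^{\mathbf w}(\mathbf x_s)\big(\mathbf x_1-\mathbf x_0-\mathbf w_s(\mathbf x_s)\big). \tag{7}
$$

To check this, take $\gamma_\tau=\mathbf x_\tau$, let $s$ be a Lebesgue point of $\tau\mapsto\mathbf w_\tau(\mathbf x_\tau)$, and let $t\downarrow s$. By (6), $\sup_{\tau\in[s,t]}\|\mathbf y_\tau-\mathbf x_\tau\|=O(t-s)$. Hence

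$$
\mathbf y_s-\mathbf x_s=\int_s^t\big(\mathbf x_1-\mathbf x_0-\mathbf w_\tau(\mathbf y_\tau)\big)d\tau=(t-s)\big(\mathbf x_1-\mathbf x_0-\mathbf w_s(\mathbf x_s)\big)+o(t-s).
$$

Expanding $\Phi_s^{\mathbf w}$ at $\mathbf x_s$ gives (7).

*Proof of Proposition 2.* Let $\Lambda$ be a uniform Lipschitz constant for both fields. Convolve them in space with a smooth probability density supported in the ball of radius $\sigma$. The resulting fields $\tilde{\mathbf v},\tilde{\mathbf u}$ keep their Lipschitz bounds and lie uniformly within $\Lambda\sigma$ of $\mathbf v,\mathbf u$. Set

$$
\Delta_t=\Phi_t^{\tilde{\mathbf v}}(\mathbf x_t)-\Phi_t^{\tilde{\mathbf u}}(\mathbf x_t),\qquad C=(K+e^\Lambda)\Lambda .
$$

Then $\Delta_0=\mathbf 0$, and $\Delta_t$ is a function of $\mathbf x_t$. By (7), $\dot\Delta$ belongs to $L^2(dt\otimes\mathbb P)$. Conditioning (7) on $\mathbf x_t$ replaces $\mathbf x_1-\mathbf x_0$ by $\mathbf u_t(\mathbf x_t)$, so

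$$
\big\|\mathbb E[\dot\Delta_t\mid\mathbf x_t]\big\|\le K\|\mathbf u_t(\mathbf x_t)-\mathbf v_t(\mathbf x_t)\|+C\sigma .
$$

Let $q_t$ be the $L^2(\mathbb P)$ norm of the right side, and let $m_t=\mathbb E\|\Delta_t\|^2$. Then

$$
m_t=2\int_0^t\mathbb E\big\langle\Delta_s,\mathbb E[\dot\Delta_s\mid\mathbf x_s]\big\rangle\,ds\le2\int_0^t\sqrt{m_s}\,q_s\,ds=:H_t .
$$

For every $c>0$ this gives $\frac d{dt}\sqrt{c+H_t}\le q_t$ almost everywhere. Integrating and letting $c\downarrow0$,

$$
\sqrt{m_1}\le\int_0^1q_t\,dt\le K\sqrt{\mathcal L_{\rm FM}(\theta)}+C\sigma .
$$

Next apply (6) to each smoothed field, taking for $\gamma$ the trajectory of the unsmoothed field that ends at $\mathbf x_1$. This shows that $\Delta_1$ lies within $C\sigma$ of $T_\theta^{-1}(\mathbf x_1)-T^{-1}(\mathbf x_1)$. Letting $\sigma\downarrow0$ proves the first inequality in (5). The second is conditional Jensen's inequality. $\square$

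**The intermediate bounds of the source paper.** These now follow as they do there. By (5) and Markov's inequality, the set $\mathcal X=\{\|T_\theta^{-1}-T^{-1}\|\le\varepsilon\}$ has $P_{\mathcal H_0}$-probability at least $1-\eta$. This is their Lemma 1.

On $\mathcal X$ we have $|S_\theta-S|\le\varepsilon(2\|T^{-1}\|+\varepsilon)$. Put $\delta=\mathbb E\|T^{-1}(\mathbf x_1)\|$ and $C_S=\sup|S_\theta-S|$. Splitting over $\mathcal X$ and its complement, and applying Markov's inequality on $\mathcal X$, gives their Proposition 1:

$$
\mathbb E|S_\theta-S|\le\varepsilon(2\delta+\varepsilon)+\eta C_S,
\qquad
\mathbb P\big(|S_\theta-S|>\sqrt\varepsilon\big)\le\eta+(2\delta+\varepsilon)\sqrt\varepsilon .
$$
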